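# Least Manipulable Nash Equilibrium Seeking for Aggregative Games with Negative Externalities in a Malicious Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-based Nash equilibrium seeking relies on legitimate players to relay their competitors' data and to screen out malicious neighbors. We ask how much they can gain by doing this dishonestly. We consider strongly monotone aggregative games with a scalar aggregate, public capacities, and a rich family of private costs that are nondecreasing in the aggregate. Players broadcast over a directed network and know only their in-neighbors. There are no payments or pre-shared keys. For every network whose legitimate part is strongly connected, every coalition of legitimate players, and any number of malicious accomplices, we determine the smallest long-run gain that a resilient algorithm must concede. One algorithm attains this value in all cases. It audits the relayed data and commits a player whose audit fails to playing at full capacity. Under strategic substitutes, we give an exact graph formula for the worst-case loss relative to a trusted mediator and characterize when it vanishes. In particular, under substitutes and without malicious identities, in-degree $\lfloor q/2\rfloor+1$ suffices to match the mediator against all coalitions of at most $q$ players. The resulting number of links is optimal up to $O(q^2)$.

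## I. INTRODUCTION

In an aggregative game, each player's cost depends on its own strategy and on the total load of all players. Cournot markets and electric vehicle charging are standard examples. When the total cannot be observed, the players can still find the Nash equilibrium (NE) by exchanging estimates over an undirected [2] or directed [3] network.

Malicious participants can corrupt this exchange. Stochastic trust observations, obtained from physical signals, allow an agent to identify such participants among its neighbors [4] and throughout a directed network [5]. Guo, Wang, Liu and Liu [1] brought this framework to aggregative games. In their algorithm, the legitimate players classify their neighbors, broadcast the changes, and track the aggregate of those who remain.

Combining trust with a game raises a difficulty. The players who screen out the attackers compete with one another, and their trust observations are private. A vehicle that vouches for a malicious identity makes the grid look congested. Its rivals then charge less, and its own price falls. It can also inflate the loads that it relays. Trust observations that certify only a sender's physical legitimacy reveal neither action. How much can such a player gain against the best possible algorithm?

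Several lines of work are close to this question. Crowd vetting [6] treats adversaries with trustworthy signals, under a local majority condition. Gadjov and Pavel [7] counter false messages using direct observations of strategies. Truthfulness has been obtained through a central mediator [8], through payments [9], and, approximately, through noise in aggregative optimization on undirected networks [10]. Renou and Tomala [11] characterize the directed networks that can implement every incentive compatible rule when a designer chooses the outcome and, for instance, a worst outcome is available. Secure transmission on directed networks is characterized in [12]. Protocols for rational agents usually assume that every agent prefers a valid output to failure [13], and an agent's ability to invent identities is studied under that assumption in [14]. Rational and faulty players are combined in [15], for complete networks with a bounded number of faults. To our knowledge, the optimal gain is not known when there is no designer, the topology is unknown, and any number of identities may be malicious.

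This paper determines that gain for games with negative externalities and public capacities, in the model of Section II. There are three contributions.

1. We give an explicit value $v^*$ such that, against every resilient algorithm, a coalition can push the total load of the other legitimate players down to $v^*$ or below. The value depends on the game, the network, the malicious identities, and the messages that the coalition overhears.
2. We give one resilient algorithm that keeps this load at or above $v^*$ in the limit. It knows nothing about the coalition, and it minimizes the long-run gain of all coalitions simultaneously. Its response to a failed audit is a commitment, which we do not claim to be sequentially rational.
3. Under strategic substitutes, we compute the exact worst-case gap between $v^*$ and the corresponding value for a trusted mediator. If no identity is malicious and all messages are overheard, the gap vanishes precisely under the graph condition for crash-tolerant consensus [16]. This holds although the coalition can lie arbitrarily and may contain a vertex cut.

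**Notation.** For a vector $y$ and an index set $S$, write $y(S)=\sum_{j\in S}[y]_j$. The vector $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the all-ones vector, and $a^+=\max\{a,0\}$. The Euclidean norm and projection are $\|\cdot\|$ and $P_\Omega[\cdot]$. Paths are directed and may have length zero.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Aggregative games with malicious players

The identities $\mathcal N=\{1,\dots,n\}$ and their capacities $u_j>0$ are public. Their partition into legitimate players $\mathcal L\ne\emptyset$ and malicious players $\mathcal M$ is unknown. An unused identity counts as a malicious player without links.

A legitimate player $j$ has a private *type* $(\Omega_j,\phi_j,f_j)$ from a public set $\Theta_j$. It chooses $x_j\in\Omega_j$, creates the *load* $\phi_j(x_j)$, and pays $f_j(x_j,\sigma(x))$. As in [1], the aggregate $\sigma(x)=\sum_{j\in\mathcal L}\phi_j(x_j)$ counts only legitimate players. Define
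$$G_j(x_j,s)=\nabla_1f_j(x_j,s)+\partial_2f_j(x_j,s)\nabla\phi_j(x_j),$$
$$r_j(x_j,s)=\big\|x_j-P_{\Omega_j}[x_j-G_j(x_j,s)]\big\|.$$
The pseudo-gradient is obtained by stacking the vectors $G_j(x_j,\sigma(x))$.

**Assumption 1.** For every type, $\Omega_j\subset\mathbb R^p$ is convex and compact, and $\phi_j(\Omega_j)=[0,u_j]$. The functions $\phi_j$ and $f_j:\Omega_j\times[0,u(\mathcal N)]\to\mathbb R$ have Lipschitz gradients. For every choice of $\mathcal L$ and of types, each cost is convex in the player's own strategy and the pseudo-gradient is strongly monotone.

Each such game has a unique NE $x^*$. It is characterized by $r_j(x_j^*,\sigma(x^*))=0$ for all $j\in\mathcal L$ [2]. The residuals $r_j$ are Lipschitz.

**Assumption 2.** The type sets have the following properties.

1. *Negative externality:* every $f_j(x_j,\cdot)$ is nondecreasing.
2. *Richness:* for all $y\in[0,u_j]$ and $s\in[0,u(\mathcal N)]$, some type in $\Theta_j$ has a strategy $x_j$ with $\phi_j(x_j)=y$ and $r_j(x_j,s)=0$.

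**Example 1 (charging games).** Fix $a>0$ and $b\in\mathbb R$. Let $\Omega_j=[0,u_j]$, $\phi_j(x_j)=x_j$, and
$$f_j(x_j,\sigma)=c_j(x_j)+x_j(a\sigma+b),$$
where $c_j$ is any quadratic with $c_j''>-a$. The pseudo-gradient has the positive definite Jacobian $\operatorname{diag}(c_j''+a)+a\mathbf 1\mathbf 1^T$. Varying the linear coefficient of $c_j$ gives richness. Thus Assumptions 1 and 2 hold. This class contains the vehicle game of [1].

Communication takes place in synchronous rounds on a fixed digraph $\mathcal G$ with vertex set $\mathcal N$. Let $\mathcal N_i$ be the set of in-neighbors of $i$, excluding $i$.

**Assumption 3 ([1]).** The subgraph $\mathcal G_{\mathcal L}$ induced by $\mathcal L$ is strongly connected.

### B. Trustworthiness values

In each round $t$, a legitimate player $i$ obtains an observation $\tau_{ij,t}\in[0,1]$ about each $j\in\mathcal N_i$. We use the heterogeneous model of [1], with a stationary law on each link.

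**Assumption 4.** The observations are independent, identically distributed over time on each link, and unaffected by the messages. The number $E_{ij}=\mathbb E[\tau_{ij,t}]-\frac12$ is positive for $j\in\mathcal L$ and negative for $j\in\mathcal M$.

An *instance* consists of $\mathcal G$, $\mathcal L$, the types, and the trust laws, subject to Assumptions 3 and 4. An *algorithm* tells each player, in each round, which message to broadcast and which strategy to play. The player may use the public data, its identity and type, the set $\mathcal N_i$, its past trust observations and received messages, and independent private randomness.

Messages may contain real numbers, and a receiver knows the immediate sender. Players do not observe their out-neighbors, the strategies of others, or their realized costs. There are no payments or pre-shared keys.

**Definition 1.** An algorithm is *resilient* if the following holds for every instance and every behavior of the malicious players. When all legitimate players follow the algorithm, their strategies converge in probability to $x^*$.

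### C. Strategic coalitions

Let $\emptyset\ne\mathcal K\subsetneq\mathcal L$ be a coalition. The *honest* players $\mathcal H=\mathcal L\setminus\mathcal K$ follow the algorithm. Since malicious players behave arbitrarily, they may assist the coalition and pass on what they hear.

Let $\mathcal O\subseteq\mathcal H$ be the set of *overheard* players. It contains every honest in-neighbor of $\mathcal K\cup\mathcal M$ and is otherwise arbitrary. The choice $\mathcal O=\mathcal H$ describes full eavesdropping.

A *deviation* is a joint, causal, possibly randomized policy for $\mathcal K\cup\mathcal M$. It may use the instance, the coalition's own trust observations, and the messages of $\mathcal O$. It chooses the strategies of $\mathcal K$ and all messages sent by $\mathcal K\cup\mathcal M$. These messages may differ between outgoing links. The coalition's best long-run cost against an algorithm $\mathcal A$ is
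$$J(\mathcal A)=\inf_{\text{deviations}}\ \liminf_{t\to\infty}\ \mathbb E\sum_{d\in\mathcal K}f_d\big(x_d(t),\sigma(x(t))\big).$$
Its *gain* is its total cost at $x^*$ minus $J(\mathcal A)$. We write $\sigma_{\mathcal H}$ for the total load of the honest players.

**Problem 1.** Determine the largest value of $J(\mathcal A)$ over resilient algorithms, and decide whether one algorithm attains it for all instances and all $\mathcal K$ and $\mathcal O$.

## III. AUDITED NE SEEKING ALGORITHM

### A. The classification and audit mechanisms

Algorithm 1 uses the classification rule and the multi-round structure of [1]. An iteration has $4n$ rounds, messages with at most $n$ entries, and one gradient evaluation. Each player keeps an internal iterate $\xi_{i,k}$ and plays it only if two passes succeed.

The *load pass* checks that neighbors hold the same load vector and that this vector agrees with their local information. The *nonce pass* checks that a fresh random number comes back to its owner. Players that fail the load pass refuse to forward these numbers. The two ingredients are adapted from echo broadcast with abort [17] and from challenge-response authentication [18].

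> **Algorithm 1** The audited NE seeking algorithm for player $i$
>
> **Input:** $\xi_{i,1}\in\Omega_i$; $\beta_{ij,1}=0$ for $j\in\mathcal N_i$; a strategy $\bar x_i$ with $\phi_i(\bar x_i)=u_i$; step-sizes $\alpha_k=k^{-1/2}$.
>
> **For** $k=1,2,\dots$:
>
> 1. Set $\mathcal N_{i,k}=\{j\in\mathcal N_i:\beta_{ij,k}\ge0\}$.
> 2. *Load pass.* Set $y_i=\mathrm{Spread}(\phi_i(\xi_{i,k}))$ and $s_{i,k}=\mathbf 1^Ty_i$. Replace $y_i$ by the alarm symbol $\perp$ unless
> $$[y_i]_i=\phi_i(\xi_{i,k}),\qquad [y_i]_j=0\ \ \forall j\in\mathcal N_i\setminus\mathcal N_{i,k},\qquad r_i(\xi_{i,k},s_{i,k})\le 1/k.\tag{1}$$
> Then set $y_i=\mathrm{Compare}(y_i)$.
> 3. *Nonce pass.* If $y_i=\perp$, broadcast $\perp$ for $2n$ rounds and set $y_i'=\perp$. Otherwise, draw $\zeta_i$ uniformly from $[0,u_i]$ and set $y_i'=\mathrm{Spread}(\zeta_i)$. Replace $y_i'$ by $\perp$ unless $[y_i']_i=\zeta_i$, and then set $y_i'=\mathrm{Compare}(y_i')$.
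> 4. Play $x_{i,k}=\xi_{i,k}$ if $y_i'\ne\perp$, and $x_{i,k}=\bar x_i$ otherwise. Hold this strategy during the next iteration.
> 5. Set $\xi_{i,k+1}=P_{\Omega_i}[\xi_{i,k}-\alpha_kG_i(\xi_{i,k},s_{i,k})]$. Obtain $\beta_{ij,k+1}$ by adding this iteration's $4n$ values of $\tau_{ij,t}-\frac12$ to $\beta_{ij,k}$.
>
> **Function** $\mathrm{Spread}(z)$. Start with $y=ze_i$. In each of $n$ rounds, broadcast $y$ and replace it by its entrywise maximum with the vectors received from $\mathcal N_{i,k}$. Ignore messages outside $\prod_j[0,u_j]$. Return $y$.
>
> **Function** $\mathrm{Compare}(y)$. In each of $n$ rounds, broadcast $y$, and replace it by $\perp$ unless every member of $\mathcal N_{i,k}$ sent exactly $y$. Return $y$.

Let $T_f$ be the first iteration from which every player following the algorithm always has $\mathcal N_{i,k}=\mathcal N_i\cap\mathcal L$. It depends only on the trust observations. Put $\lambda=\exp(-8n\min_{ij}E_{ij}^2)$. By Hoeffding's inequality, a given link is misclassified at iteration $m$ with probability at most $\lambda^{m-1}$. Summing over links and over $m\ge k$, as in [4], [5], gives
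$$\mathbb P\{T_f>k\}\le \frac{n^2\lambda^{k-1}}{1-\lambda}.\tag{2}$$
In particular, $T_f$ is almost surely finite.

### B. Convergence analysis

Malicious players can raise alarms, so we first check that the audit does not prevent convergence. Let $\mu$ and $\ell$ be the strong monotonicity and Lipschitz constants of the pseudo-gradient. Let $D$ be the diameter of $\prod_{i\in\mathcal L}\Omega_i$.

**Theorem 1.** *Under Assumptions 1, 3 and 4, suppose that all legitimate players follow Algorithm 1. For every malicious behavior, $x_k\to x^*$ almost surely, and for all sufficiently large $k$,*
$$\mathbb E\|x_k-x^*\|^2\le D^2\exp\Big(-\mu\sum_{m=\lceil k/2\rceil}^{k-1}\alpha_m\Big)+D^2\,\mathbb P\{T_f>\lceil k/2\rceil\}.\tag{3}$$
*Hence the algorithm is resilient. The same bound holds for a constant step-size $0<\alpha\le\mu/\ell^2$, and the rate is then linear.*

*Proof.* For $m\ge T_f$, malicious messages are ignored. By Assumption 3, Spread gives each legitimate player the true vector of internal loads, with zeros on $\mathcal M$. Thus $s_{i,m}=\sigma(\xi_m)$, and the first two tests in (1) succeed.

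Once $\alpha_m\le\mu/\ell^2$, nonexpansiveness of the projection gives
$$\|\xi_{m+1}-x^*\|^2\le(1-2\mu\alpha_m+\ell^2\alpha_m^2)\|\xi_m-x^*\|^2\le e^{-\mu\alpha_m}\|\xi_m-x^*\|^2.$$
For large $k$, on the event $T_f\le\lceil k/2\rceil$, the first term of (3) therefore bounds $\|\xi_k-x^*\|^2$. That term is $o(k^{-2})$. The residuals are Lipschitz and vanish at $x^*$, so the third test also succeeds on this event for all $k$ beyond a deterministic index.

All legitimate players then hold equal vectors in both passes, and $x_k=\xi_k$. Outside the event, the squared error is at most $D^2$. This proves (3). Almost surely the event holds for all large $k$, which gives almost sure convergence. ∎

### C. The guarantee against coalitions

Fix an instance, $\mathcal K$ and $\mathcal O$. For $B\subseteq\mathcal H$, let $\mathrm{An}(B)$ be the set of honest players that have a path to $B$ inside $\mathcal H$. Write $\mathrm{An}(i)$ for $\mathrm{An}(\{i\})$. Let $\mathrm{Comp}(B)$ be the family of weakly connected components of the subgraph induced by $\mathrm{An}(B)$. Three facts will be used.

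- **(F1)** Each $C\in\mathrm{Comp}(B)$ contains all honest in-neighbors of its members. Each member reaches $B\cap C$ inside $C$.
- **(F2)** Each honest $i$ is reached by a path whose first vertex is in $\mathcal K$ and whose other vertices are in $\mathrm{An}(i)$.
- **(F3)** $\mathrm{An}(\mathcal O)=\mathcal H$.

Fact (F1) follows from the definitions. For (F2), take a path in $\mathcal G_{\mathcal L}$ from $\mathcal K$ to $i$ and start it at its last vertex in $\mathcal K$. For (F3), take a path in $\mathcal G_{\mathcal L}$ from $i$ to $\mathcal K$ and stop just before its first vertex in $\mathcal K$.

For $C\subseteq\mathcal H$, let $\mathcal M_C$ be the set of malicious identities with no link into $C$. Put
$$W_C=(\mathcal L\setminus C)\cup\mathcal M_C,\qquad w_C=u(W_C).$$
Thus $W_C$ consists of the outside identities that the observations of $C$ cannot expose as malicious. For $0\le w\le u(\mathcal N\setminus C)$, define
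$$V(C,w)=\min\Big\{\sum_{i\in C}\phi_i(x_i):\ x_i\in\Omega_i,\ z\in[0,w],\ r_i\Big(x_i,\,z+\sum_{j\in C}\phi_j(x_j)\Big)=0\ \ \forall i\in C\Big\}.\tag{4}$$
This is the smallest equilibrium load of $C$ when it believes in an outside load of at most $w$. The feasible set is compact. It is nonempty because it contains the NE of the game among $C$, with $z=0$. Finally, let
$$v(B)=u\big(\mathcal H\setminus\mathrm{An}(B)\big)+\sum_{C\in\mathrm{Comp}(B)}V(C,w_C),\qquad v^*=\min_{B\subseteq\mathcal O}v(B).\tag{5}$$
In $v(B)$, each component is deceived separately and all remaining honest players run at capacity.

**Theorem 2.** *Under Assumptions 1, 3 and 4, suppose that the honest players follow Algorithm 1. There is a deterministic sequence $\eta_k\to0$ such that, for every deviation, almost surely*
$$\sum_{i\in\mathcal H}\phi_i(x_{i,k})\ge v^*-\eta_k\qquad\text{for all }k\ge T_f.$$

The proof rests on three lemmas. Each concerns an iteration $k$ in which all honest players classify their neighbors correctly. Let $Q$ be the set of honest players that finish its load pass without alarm, and put $B_k=Q\cap\mathcal O$.

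**Lemma 1.** *Suppose that an honest player $i$ finishes a call of Compare with $y\ne\perp$. Then every $j\in\mathrm{An}(i)$ started that call with $y$ and, in its first round, received $y$ from every legitimate in-neighbor.*

*Proof.* A value can change only to $\perp$. Hence a player holding $y$ after round $m\ge1$ held it from the start, and received it from every legitimate in-neighbor in rounds $1,\dots,m$. Its honest in-neighbors therefore held $y$ after round $m-1$. By induction, a player at distance $l$ from $i$ inside $\mathcal H$ held $y$ after round $n-l$. The claim follows because $l\le n-1$. ∎

**Lemma 2.** *Almost surely, every honest player that finishes the nonce pass without alarm belongs to $\mathrm{An}(B_k)$.*

*Proof.* Condition on the history up to the end of the load pass. Players outside $Q$ end with an alarm, so fix $i\in Q\setminus\mathrm{An}(B_k)$. Condition also on the trust observations, the randomness of the deviation, and all nonces of this iteration except $\zeta_i$. The nonce $\zeta_i$ remains uniform.

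Let $R$ be the set of players reachable from $i$ inside $Q$. Then $R\cap\mathcal O=\emptyset$, since otherwise $i\in\mathrm{An}(B_k)$. By induction over the rounds of the nonce pass, no message sent from outside $R$ depends on $\zeta_i$. Indeed, honest players outside $Q$ send only $\perp$, and players in $Q\setminus R$ have no in-neighbor in $R$. The only honest messages that the deviation reads come from $\mathcal O$.

By (F2), there is a link from some $d\in\mathcal K$ to some $j\in\mathrm{An}(i)$. Fix such a link. If $i$ finishes without alarm, its final vector has $i$-th entry $\zeta_i$. By Lemma 1, $d$ sent this vector to $j$ in the first round of Compare. That message does not depend on $\zeta_i$, so the event has probability zero. ∎

Let $V_\varepsilon(C,w)$ be defined by (4) with $r_i=0$ relaxed to $r_i\le\varepsilon$.

**Lemma 3.** *Every $C\in\mathrm{Comp}(B_k)$ satisfies $\sum_{i\in C}\phi_i(\xi_{i,k})\ge V_{1/k}(C,w_C)$.*

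*Proof.* Apply Lemma 1 to the load pass. For each $o\in B_k$, all members of $\mathrm{An}(o)$ passed (1) with the same vector. Both ends of any link inside $\mathrm{An}(B_k)$ lie in one such set $\mathrm{An}(o)$. Since $C$ is weakly connected, all its members passed (1) with a common vector $y\in\prod_j[0,u_j]$.

The first test gives $[y]_i=\phi_i(\xi_{i,k})$ on $C$. The second gives $[y]_j=0$ on $\mathcal M\setminus\mathcal M_C$. The remaining entries are indexed by $W_C$, so they sum to some $z\in[0,w_C]$. By the third test, $((\xi_{i,k})_{i\in C},z)$ is feasible for $V_{1/k}(C,w_C)$. ∎

*Proof of Theorem 2.* Discard the countably many null events from Lemma 2, and let $k\ge T_f$. Every honest player outside $\mathrm{An}(B_k)$ plays at capacity. Every player inside plays $\xi_{i,k}$ or $\bar x_i$, so its load is at least $\phi_i(\xi_{i,k})$. Lemma 3 gives
$$\sum_{i\in\mathcal H}\phi_i(x_{i,k})\ge\min_{B\subseteq\mathcal O}\Big[u\big(\mathcal H\setminus\mathrm{An}(B)\big)+\sum_{C\in\mathrm{Comp}(B)}V_{1/k}(C,w_C)\Big].$$
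We have $V_\varepsilon\le V$. As $\varepsilon\to0$, every limit point of minimizers for $V_\varepsilon$ is feasible in (4), so compactness gives $V_\varepsilon\to V$. There are finitely many sets $B$. The right side is therefore a deterministic sequence converging to $v^*$. ∎

## IV. OPTIMALITY AND NETWORK CONDITIONS

### A. A deviation against every resilient algorithm

**Theorem 3.** *Under Assumptions 1–4, fix a resilient algorithm, an instance, $\mathcal K$ and $\mathcal O$. There is a deviation such that $\mathbb P\{\sigma_{\mathcal H}(t)>v^*+\varepsilon\}\to0$ for every $\varepsilon>0$.*

*Proof.* We use a simulation argument in the style of [19]. Choose $B$ attaining (5). For each $C\in\mathrm{Comp}(B)$, we construct an instance $I_C$ that the coalition can imitate.

**1) Types.** Let $(x^C,z)$ attain $V(C,w_C)$, and put $s=z+\sum_{i\in C}\phi_i(x_i^C)$. Choose $y_j\in[0,u_j]$ for $j\in W_C$, with sum $z$. By richness, each $j\in W_C$ has a type with a strategy of load $y_j$ and zero residual at $s$.

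The legitimate players of $I_C$ are $C\cup W_C$. Members of $C$ keep their true types, and members of $W_C$ receive the types just chosen. The combined strategy profile has aggregate $s$ and zero residuals. It is therefore the NE of $I_C$, and it assigns $x^C$ to $C$.

**2) Network.** Keep all links into $C$, with their trust laws. Give each $j\in W_C$ the in-neighbors $(W_C\setminus\{j\})\cup(B\cap C)$, with trust observations equal to $1$. There are no other links.

By (F1), the in-neighbors of $C$ lie in $C\cup\mathcal K\cup(\mathcal M\setminus\mathcal M_C)$. Each has the same status, legitimate or malicious, in $I_C$ as in the true instance. Hence Assumption 4 holds.

The set $W_C$ contains $\mathcal K$ and induces a complete digraph. By (F1), every member of $C$ reaches $W_C$ through $B\cap C$. By (F1) and (F2), every member of $C$ is reached from $\mathcal K$ through $C$. Hence Assumption 3 holds.

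**3) Deviation.** The malicious players send a fixed message to honest receivers. For each $C$, the coalition runs a separate copy of the algorithm for every $j\in W_C$, with the type, in-neighbors and trust observations that $j$ has in $I_C$. The only real messages needed by these copies come from $B\cap C\subseteq\mathcal O$. On its links into $C$, each $d\in\mathcal K$ sends the messages of its copy in $I_C$. On other links it sends a fixed message.

By induction over rounds, the players of $C$ and these copies have the same joint law as an execution on $I_C$ in which all legitimate players follow the algorithm. By resilience, the load of $C$ converges in probability to $V(C,w_C)$. The honest players outside $\mathrm{An}(B)$ have total load at most $u(\mathcal H\setminus\mathrm{An}(B))$. Summing proves the theorem. ∎

To pass from loads to costs, define for $v\in[0,u(\mathcal H)]$
$$\Psi(v)=\min_{(x_d)_{d\in\mathcal K}}\ \sum_{d\in\mathcal K}f_d\Big(x_d,\ v+\sum_{j\in\mathcal K}\phi_j(x_j)\Big).$$
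This function is continuous, and it is nondecreasing by Assumption 2. The following corollary solves Problem 1.

**Corollary 1.** *Under Assumptions 1–4, for every instance, every $\mathcal K$ and $\mathcal O$, and every resilient algorithm $\mathcal A$,*
$$J(\mathcal A)\le\Psi(v^*)=J(\text{Algorithm 1}).$$

*Proof.* Let the coalition use the deviation of Theorem 3 and always play a minimizer for $\Psi(v^*)$. Its cost is a bounded, continuous, nondecreasing function of $\sigma_{\mathcal H}(t)$. Hence $J(\mathcal A)\le\Psi(v^*)$. By Theorem 1, this also applies to Algorithm 1.

Conversely, the coalition always pays at least $\Psi(\sigma_{\mathcal H}(t))$. Theorem 2 and Fatou's lemma give $J(\text{Algorithm 1})\ge\Psi(v^*)$. ∎

**Remark 1.** Playing at capacity is costly for the player who does it, but the guarantee requires it. Under the deviation of Theorem 3, the load of each deceived component tends to $V(C,w_C)$. Any resilient algorithm that keeps the total at $v^*$ must therefore drive all remaining honest players to capacity.

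### B. Comparison with a trusted mediator

Consider a mediator that knows $\mathcal L$, collects reported types, and announces the NE of the reported game. The coalition can still misreport its own types and then play as it likes. By richness, the smallest honest load it can induce is
$$v_{\rm med}=V(\mathcal H,u(\mathcal K)).$$
A minimizer for $v_{\rm med}$ restricts to a feasible point for $V(C,w_C)$ on each $C\in\mathrm{Comp}(\mathcal O)$, once the load of $\mathcal H\setminus C$ is added to $z$. By (F3), $v^*\le v(\mathcal O)\le v_{\rm med}$. The difference measures what the coalition obtains from its role in relaying and screening.

We say that the game has *strategic substitutes* if, for every player $i$ and every $s$, the equation $r_i(x_i,s)=0$ has a unique solution whose load $\rho_i(s)$ is nonincreasing in $s$. The function $\rho_i$ is the classical backward reply [20]. It is continuous by uniqueness and compactness. All charging games have this property.

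Define a quantity that does not depend on the costs:
$$\Delta=\max_{\emptyset\ne B\subseteq\mathcal O}\Big[u(\mathrm{An}(B))-\max_{C\in\mathrm{Comp}(B)}\big(u(C)-u(\mathcal M_C)\big)^+\Big].\tag{6}$$

**Theorem 4.** *Under Assumptions 1–4, every game with strategic substitutes satisfies $0\le v_{\rm med}-v^*\le\Delta$. For any fixed network, capacities, $\mathcal L$, $\mathcal K$ and $\mathcal O$, the suprema over charging games with price slope $a$ are*
$$\sup\,(v_{\rm med}-v^*)=\Delta,\qquad \sup\big(\Psi(v_{\rm med})-\Psi(v^*)\big)=a\,u(\mathcal K)\,\Delta.$$
*Some charging game with linear private costs $c_i$ attains at least half of each value.*

*Proof.* **1) Upper bound.** Write $\rho_C=\sum_{i\in C}\rho_i$. The map $s\mapsto s-\rho_C(s)$ is continuous and strictly increasing, and its range contains $[0,u(\mathcal N\setminus C)]$. For $z$ in this interval, the equation $s=z+\rho_C(s)$ thus has a unique solution $s_C(z)$, which increases with $z$. It follows that $V(C,w)=\rho_C(s_C(w))$.

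Let $s^\circ=s_{\mathcal H}(u(\mathcal K))$ and $y_i=\rho_i(s^\circ)$, so that $v_{\rm med}=y(\mathcal H)$. Let $g_i=u_i-y_i$ be the spare capacity of $i\in\mathcal H$, and put $\bar g=g(\mathcal H)$. Then $s^\circ=u(\mathcal L)-\bar g$.

Fix $B\subseteq\mathcal O$ and $C\in\mathrm{Comp}(B)$, and write $m_C=u(\mathcal M_C)$. Under the mediator, $C$ faces the outside load $s^\circ-y(C)$. Raising this load to $w_C$ adds
$$\delta_C=\bar g-g(C)+m_C\ge0.$$
Let $D_C=y(C)-V(C,w_C)$ be the resulting drop in the load of $C$. The perceived aggregate rises by
$$t_C=s_C(w_C)-s^\circ=\delta_C-D_C\ge0.\tag{7}$$
Hence $D_C\le\min\{y(C),\delta_C\}=\min\{u(C),\bar g+m_C\}-g(C)$, and
$$v_{\rm med}-v(B)=\sum_CD_C-g\big(\mathcal H\setminus\mathrm{An}(B)\big)\le\sum_C\min\{u(C),\bar g+m_C\}-\bar g.\tag{8}$$
For $B=\emptyset$, the right side is nonpositive. Otherwise, every component $C_0$ satisfies
$$\min\{u(C_0),\bar g+m_{C_0}\}-\bar g\le\min\{u(C_0),m_{C_0}\}=u(C_0)-\big(u(C_0)-m_{C_0}\big)^+.$$
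Choose $C_0$ to maximize $(u(C_0)-m_{C_0})^+$, and bound the other terms of (8) by $u(C)$. This gives $v_{\rm med}-v(B)\le\Delta$.

**2) Lower bound.** Let $B$ and $C_0$ attain the two maxima in (6), and put $\bar g=(u(C_0)-m_{C_0})^+$. Choose $g_i\in[0,u_i]$, supported on $C_0$, with sum $\bar g$. Set $y_i=u_i-g_i$ and $s^\circ=u(\mathcal L)-\bar g$.

For $\varepsilon>0$, give each honest player the charging type with $c_i''=a(\varepsilon-1)$ and
$$G_i(x_i,s)=a\,[\varepsilon(x_i-y_i)+s-s^\circ].$$
Then $\rho_i(s^\circ+t)=(y_i-t/\varepsilon)^+$ for $t\ge0$. In particular, $y$ and $s^\circ$ have the meanings given in part 1). We obtain
$$D_C=\sum_{i\in C}\min\{y_i,t_C/\varepsilon\}\ge\min\{y(C),t_C/\varepsilon\}.$$
With (7), this gives $D_C\ge\min\{y(C),\delta_C/(1+\varepsilon)\}$.

The choice of $C_0$ ensures that $\bar g+m_C\ge u(C)$, and hence $\delta_C\ge y(C)$, for every component. There is no spare capacity outside $\mathrm{An}(B)$. The equality in (8) now yields
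$$v_{\rm med}-v^*\ge\sum_C\frac{y(C)}{1+\varepsilon}=\frac{u(\mathrm{An}(B))-\bar g}{1+\varepsilon}=\frac{\Delta}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ gives the first supremum. The choice $\varepsilon=1$ corresponds to linear $c_i$.

**3) Costs.** In a charging game, the objective defining $\Psi(v)$ depends on $v$ only through $av\sum_{d\in\mathcal K}x_d$. Thus $\Psi$ is $a\,u(\mathcal K)$-Lipschitz. If each $c_d$ is linear with a sufficiently negative slope, then $x_d=u_d$ is always optimal and $\Psi$ has slope exactly $a\,u(\mathcal K)$. The coalition's types affect neither $v^*$ nor $v_{\rm med}$, so the remaining claims follow. ∎

**Remark 2.** Inequality (7) explains why a lie need not be detected by everyone. Overstating the outside load by one unit removes at most one unit of load from the deceived group. If the overstated player raises an alarm and plays at capacity, it adds that unit back. The coalition can beat the mediator benchmark only by deceiving several separate groups or by using malicious identities, which add no load.

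### C. Networks that match the mediator

**Corollary 2.** *Under Assumptions 3 and 4, fix the network, capacities, $\mathcal L$, $\mathcal K$ and $\mathcal O$. Consider all games from type sets satisfying Assumptions 1 and 2.*

1. *The equality $v^*=v_{\rm med}$ holds for all such games with strategic substitutes if and only if the following conditions hold:*
   - *(C1) $\mathrm{An}(o)\cap\mathrm{An}(o')\ne\emptyset$ for all $o,o'\in\mathcal O$;*
   - *(C2) every malicious identity has a link into $\mathrm{An}(o)$, for every $o\in\mathcal O$.*
2. *It holds for all such games if and only if (C2) holds and $\mathrm{An}(o)=\mathcal H$ for every $o\in\mathcal O$.*

*Proof.* **1)** By Theorem 4, the required condition is $\Delta=0$. The bracket in (6) is nonnegative. It vanishes exactly when $\mathrm{An}(B)$ is weakly connected and $\mathcal M_{\mathrm{An}(B)}=\emptyset$.

Each $\mathrm{An}(o)$ is weakly connected, and no link joins two disjoint sets of this form. So the first property holds for all nonempty $B$ exactly when (C1) holds. The second holds for all nonempty $B$ exactly when it holds for singletons, which is (C2).

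**2)** Under the stated conditions, $v(B)=v_{\rm med}$ for every nonempty $B$, and $v(\emptyset)\ge v_{\rm med}$. If (C2) fails, part 1) supplies a game with a gap.

It remains to treat $C=\mathrm{An}(o)\ne\mathcal H$. Take $\Omega_i=[0,u_i]$, $\phi_i(x_i)=x_i$, and
$$f_i(x_i,\sigma)=\tfrac12x_i^2-\theta_ix_i+\tfrac1n(u_i-x_i)(\sigma-x_i),\qquad\theta_i\in\mathbb R.$$
Here $G_i=x_i-\theta_i-(s-x_i)/n$. For any set of players, the Jacobian $(1+\frac1n)I-\frac1n\mathbf 1\mathbf 1^T$ is positive definite. Also $\partial_2f_i\ge0$, and varying $\theta_i$ gives richness. Thus Assumptions 1 and 2 hold.

Set $\theta_i=0$ on $C$. On $\mathcal H\setminus C$, take $\theta_i$ so large that full capacity is always optimal. The choice $x=0$, $z=0$ in (4) gives $V(C,w_C)=0$, so $v^*\le u(\mathcal H\setminus C)$. Under the mediator, each member of $C$ faces a positive outside load and so plays a positive load. Hence $v_{\rm med}>u(\mathcal H\setminus C)$. ∎

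**Remark 3.** For $\mathcal O=\mathcal H$, condition (C1) says that one honest player has paths inside $\mathcal H$ to all the others. Requiring this for every $|\mathcal K|\le q$ is the condition of Tseng and Vaidya [16] for synchronous consensus with $q$ crash faults. Condition (C2) comes from the malicious environment. If it is required for all coalitions of size at most $q<|\mathcal L|$, every malicious identity needs at least $q+1$ legitimate observers. One observer suffices when all legitimate agents cooperate [5].

**Corollary 3.** *Let $\mathcal M=\emptyset$, $1\le q\le n-2$, and $h=\lfloor q/2\rfloor+1$. Consider strongly connected networks on which $v^*=v_{\rm med}$ for every coalition of at most $q$ players, with $\mathcal O=\mathcal H$. For the games of Corollary 2-1), the minimum number of links lies between $hn-h(h+1)/2$ and $hn$. For the games of Corollary 2-2), it equals $(q+1)n$.*

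*Proof.* Place the players on a circle and let each hear its $h$ predecessors. After $\mathcal K$ is deleted, two consecutive survivors are linked unless at least $h$ deleted players lie between them. Since $2h>q$, this happens at most once. The survivors therefore lie on one path, and (C1) holds.

Conversely, let $A$ be the set of players of in-degree at most $h-1$. Suppose that two of them are not joined by a link in either direction. Their in-neighbors then form a coalition of size at most $2h-2\le q$ for which (C1) fails. Hence every pair in $A$ is joined, and the number of links is at least
$$h(n-|A|)+\binom{|A|}{2}\ge hn-\frac{h(h+1)}2.$$

For the second class, the survivors must always induce a strongly connected graph. Every in-degree must then be at least $q+1$, since otherwise a player's in-neighbors form a violating coalition. The circle with $q+1$ predecessors suffices, because consecutive survivors are always linked. ∎

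## V. CASE STUDY

All values in this section are computed in closed form. Consider a charging game with nine legitimate players, unit capacities, $a=1/9$, $b=0$, and $c_i(x)=\frac49x^2-x$. Then $G_i=x_i+s/9-1$ and $x_i^*=1/2$. For a single deviator $d$,
$$V(C,w_C)=\frac{|C|\,\big(|C|-|\mathcal M_C|\big)^+}{9+|C|},\qquad\Psi(v)=-\frac{(9-v)^2}{180}.$$
At the NE, the honest load is $4$ and $d$ pays approximately $-0.139$. With a mediator, $d$ can lower the honest load to $v_{\rm med}=64/17$ and its cost to approximately $-0.152$.

Table I evaluates (5) for several networks. On the ring, $d'$ is the predecessor of $d$. The malicious identities have no in-neighbors.

**Table I.** Outcome of the best deviation against Algorithm 1

| Legitimate network | Malicious identities | $\mathcal O$ | $v^*$ | $\Psi(v^*)$ |
|---|---|---|---|---|
| Directed ring | none | any | $64/17$ | $-0.152$ |
| Two-way path, $d$ in the middle | none | any | $32/13$ | $-0.238$ |
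| Two-way star, $d$ at the center | none | $\mathcal H$ | $4/5$ | $-0.374$ |
| Directed ring | four, heard only by $d$ | any | $32/17$ | $-0.281$ |
| Directed ring | four, heard only by $d'$ | $\mathcal H$ | $37/16$ | $-0.248$ |
| Directed ring | four, heard only by $d'$ | $\{d'\}$ | $64/17$ | $-0.152$ |

Without malicious identities, the directed ring matches the mediator, although $d$ controls everything that its successor hears. The last two rows show the effect of the nonce pass. With full eavesdropping, $d$ deceives seven players and accepts an alarm from $d'$. Without it, an alarmed $d'$ withholds the nonces, and every honest player raises an alarm.

For comparison, consider Algorithm 1 of [1], which was not designed for strategic players. Run it without malicious players on any strongly connected network, with a constant step-size and $S$ rounds per iteration. Let $d$ update its eigenvector estimate correctly but always announce the aggregate estimate $\Lambda$. The vector $\hat\sigma_k$ of honest estimates then obeys
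$$\hat\sigma_{k+1}-\Lambda\mathbf 1=A_{\mathcal H}^S(\hat\sigma_k-\Lambda\mathbf 1)+\omega_k.$$
Here $A_{\mathcal H}$ is the honest block of the weight matrix, whose spectral radius is below one. The load corrections $\omega_k$ are bounded independently of $\Lambda$.

For large $\Lambda$, all honest estimates eventually exceed $18$. Then $G_i\ge1$, and all honest loads reach zero. The deviator pays the monopoly cost $\Psi(0)=-0.45$. On the directed ring, this is a gain of about $0.311$, whereas the audited algorithm concedes about $0.013$.

## VI. CONCLUSION

For aggregative games with negative externalities, public capacities and rich type sets, the smallest gain that a resilient algorithm must concede to a coalition is determined by (5). One audited algorithm attains it for every instance, coalition and overheard set in the model. Under strategic substitutes, (6) gives the exact worst-case loss relative to a mediator. The loss vanishes exactly when the coalition can neither deceive two separate groups nor hide a malicious identity from a group that it deceives.

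The results concern long-run costs and a committed response to alarms. They do not cover sequentially rational responses, payments, private capacities, or externalities of mixed sign.
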